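# How Much Is Diversity Worth? Sharp Generalization Rates for Diversity-Regularized Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many ensemble methods subtract a diversity term from the average loss of their members. This is usually justified by a decomposition of the ensemble error. But a decomposition holds for every ensemble, so it cannot tell whether rewarding diversity makes learning faster. In this work, we determine what the reward is worth for majority votes over a class of VC dimension $d$ that contains a perfect classifier. With $n$ examples, and diversity measured on fresh inputs, a reward of weight $\lambda\le 1/4$ gives a worst-case error of order exactly
$$\frac dn\min\Big\{\Lambda,\ \lambda\Lambda+\frac1\lambda\Big\},\qquad \Lambda=\ln\frac{en}{d}.$$
The best weight gives $d\sqrt\Lambda/n$, the geometric mean of the rate of a single interpolating model and the optimal rate. No concave measure of diversity does better than the variance. The entropy does much worse, and maximizing diversity among interpolating members gains nothing. The upper bound rests on a new link between stability in mean square and generalization.

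## 1 Introduction

Combining predictors is among the most dependable ways to improve them, and the standard explanation is that diverse members make errors that cancel (Krogh and Vedelsby, 1995). Many algorithms act on this explanation by adding a reward for diversity to the training objective (Liu and Yao, 1999; Zhang and Zhou, 2013).

Ortega, Cabañas and Masegosa (2022) gave these methods a common basis. They measure diversity as a variance, and they bound the ensemble error by the average error of the members minus this variance. They also point out where the account stops. When the members interpolate, the empirical diversity is zero and no longer guides learning. What matters then is diversity on unseen inputs.

That quantity needs no labels, so a learner can reward it directly. It is not clear that doing so helps. Members become more diverse by moving away from the target, and both terms of the decomposition then grow together. Experiments report gains (Zhang and Zhou, 2013) as well as losses (Abe et al., 2024).

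In this work, we settle the question in the distribution-free model. There, a single interpolating classifier has worst-case error of order $d\Lambda/n$, and no learner beats $d/n$. The factor $\Lambda$ is therefore all that an ensemble can gain, and we show that rewarding diversity gains exactly its square root. Our contributions are: a generalization bound in which the weight of the reward controls the complexity term; the exact error rate as a function of this weight, with a lower bound that already holds for linear classifiers; a proof that the variance is an optimal concave diversity measure; and a sequential algorithm that attains the best rate with about $\sqrt\Lambda$ members. Table 1 summarizes the rates.

| Learning rule | Worst-case error, in units of $d/n$ | Source |
|---|---|---|
| One interpolating model | $\Theta(\Lambda)$ | classical |
| Most diverse ensemble of interpolating models | $\Theta(\Lambda)$ | Theorem 4 |
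| Training error minus entropy, best weight | $\Omega(\Lambda/\sqrt{\ln\Lambda})$ | Theorem 4 |
| Training error minus any concave measure | $\Omega(\sqrt\Lambda)$ | Theorem 4 |
| Training error minus variance, best weight | $\Theta(\sqrt\Lambda)$ | Theorems 2 and 3 |
| Bagging | $\Theta(1)$ | Larsen (2023) |

*Table 1: Rates in the realizable case, at a fixed high confidence level.*

## 2 Related Work

### Measures of Diversity

Kuncheva and Whitaker (2003) compared ten measures and found no reliable link between any of them and accuracy. Wood et al. (2023) derive a measure from each loss function and caution against maximizing it. Concavity, meaning that mixing two populations does not reduce their average diversity, is the classical axiom of Rao (1982). In this work, we compare measures by the error rate of the learner that rewards them.

### Generalization of Majority Votes

Masegosa et al. (2020) and Ortega et al. (2022) bound the error of a vote by second-order statistics of its members. Theisen et al. (2023) and Kim et al. (2024) sharpen the constants under further conditions. These bounds evaluate a given ensemble and do not use how it was learned.

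Every consistent classifier has error $O(d\Lambda/n)$ (Blumer et al., 1989), and this is tight (Haussler et al., 1994). Building on Simon (2015), Hanneke (2016) reached the optimal rate $d/n$ by voting. Bagging (Larsen, 2023) and a majority of three (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026) reach it too. All these proofs use that the members see different subsamples. Here, every member sees all the data, and the reward is the only source of diversity.

Deriving stability from strong convexity is due to Bousquet and Elisseeff (2002). Their exponential bounds need stability at every input, which a diversity reward does not provide. Kearns and Ron (1999) combine weaker stability with VC theory to study the leave-one-out estimate, at rates no faster than $n^{-1/2}$. We obtain a fast rate, with no logarithm, from stability in mean square.

### Learning Diverse Ensembles

The objective we study is not new. Up to the choice of loss, it is that of Zhang and Zhou (2013). Related uses of unlabeled or artificial inputs appear in Melville and Mooney (2003) and Balsubramani and Freund (2016). Yu et al. (2011) argue through covering numbers that diversity acts as a regularizer.

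The closest positive result is $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014). For the squared loss it rewards a fraction of the empirical diversity, and it competes with the best of $M$ models at the optimal rate $\ln M/n$. It needs a strongly convex loss, and a single model already attains that rate when the class contains a perfect predictor. To our knowledge, no diversity reward was known to improve the rate of learning a VC class.

## 3 Preliminaries

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\nu$ on $\mathcal Z=\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Following Ortega et al. (2022), the classifiers $h_\theta$ are indexed by a finite set $\Theta$. None of our bounds depends on its size.

We assume that the error sets $\{(x,y):h_\theta(x)\ne y\}$ have VC dimension at most $d$, where $1\le d\le n$. For two classes, this is the VC dimension of the classifiers. We write $L(\theta)$ and $\hat L(\theta)$ for the expected and empirical 0-1 loss, and $L^\star=\min_\theta L(\theta)$. The problem is *realizable* if $L^\star=0$.

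An *ensemble* is a distribution $\rho$ on $\Theta$, and $L(\rho)$ is the error of its weighted majority vote. Let $W_\rho(z)$ be the total weight of the members that misclassify $z$. However ties are broken,
$$L(\rho)\le\nu(W_\rho\ge1/2)\le 2\,\mathbb E_\rho[L(\theta)].$$

The *diversity* of an ensemble is
$$\mathbb D(\rho)=\tfrac12\,\mathbb E_\nu\sum_{y'\in\mathcal Y}\mathbb V_\rho\big(\mathbf 1(h_\theta(x)=y')\big)=\tfrac12\,\mathbb E_{\rho\times\rho}\,\nu\big(h_\theta(x)\neq h_{\theta'}(x)\big).$$
It involves no labels. For two classes it equals $\mathbb E_\nu[W_\rho(1-W_\rho)]$, the measure $\mathbb D_{0/1}$ of Ortega et al. With $\|\cdot\|$ the norm of $L_2(\nu)$, it satisfies
$$\mathbb D(\rho)\le\mathbb E_\rho[L(\theta)],\qquad \mathbb D\Big(\frac{\rho+\rho'}2\Big)\ge\frac{\mathbb D(\rho)+\mathbb D(\rho')}2+\frac18\|W_\rho-W_{\rho'}\|^2. \tag{1}$$
The first inequality holds because two members that disagree cannot both be right. For the second, write the integrand as $\frac12(1-\sum_{y'}p_{y'}^2)$, where $p_{y'}$ is the share of votes for $y'$. The gain at the midpoint is $\frac18\sum_{y'}(p_{y'}-p'_{y'})^2$, and we keep the term of the true label.

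For a confidence parameter $\xi\in(0,1)$, the optimal rate and the rate of empirical risk minimization are
$$\varepsilon_{\rm opt}=\frac{d+\ln(1/\xi)}n,\qquad \varepsilon_{\rm erm}=\frac{d\Lambda+\ln(1/\xi)}n.$$
A *$\tau$-minimizer* of an objective is an ensemble whose value is within $\tau$ of the infimum. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 4 The Value of Diversity

### 4.1 Bounding the Error of an Ensemble Rewarded for Diversity

Our first result allows a general convex training criterion. Let $\phi:[0,1]\to[0,1]$ be convex, let $\Omega$ be a real convex penalty that does not depend on $S$, and set
$$J_S(\rho)=\frac1n\sum_{i=1}^n\phi\big(W_\rho(z_i)\big)+\Omega(\rho)-\lambda\,\mathbb D(\rho).$$
With $\phi(w)=w^2$ and a Kullback–Leibler penalty, the first two terms are the PAC-Bayesian objective of Ortega et al. Their empirical diversity is $\hat{\mathbb D}(\rho,S)=\frac1n\sum_iW_\rho(z_i)(1-W_\rho(z_i))$.

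**Theorem 1.** *Let $\lambda\in(0,1]$ and $\tau\ge0$. With probability at least $1-\xi$, every $\tau$-minimizer $\rho$ of $J_S$ satisfies*
$$L(\rho)\le C\Big(\mathbb E_\rho[\hat L(\theta)]-\hat{\mathbb D}(\rho,S)+\frac{d+\ln(1/\xi)}{\lambda\,n}+\frac\tau\lambda\Big).$$

This has the shape of the PAC-Bayesian bound of Ortega et al., but $\lambda$ is now the weight given to diversity in training, and the complexity term contains no logarithm of $n$. For $\lambda\gg1/\Lambda$, no such inequality can hold for all ensembles, since an interpolating classifier can have error of order $d\Lambda/n$. The gain comes from having optimized diversity.

The proof is in Appendix A. By (1), the reward makes $J_S$ strongly convex, so the region where the vote errs barely moves when a few examples change. We repeatedly insert examples from this region, using a reversible Markov chain. Read forward, the chain shows that the ensemble still errs on the inserted examples, because a VC class cannot cut many random points out of a region while keeping the rest. Read backward, it shows that this is unlikely unless the training error is comparable to the test error.

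### 4.2 How Much Diversity Should Be Rewarded?

From now on we consider the basic trade-off
$$J_S(\rho)=\mathbb E_\rho[\hat L(\theta)]-\lambda\,\mathbb D(\rho). \tag{2}$$

**Theorem 2 (Geometric mean rate).** *Let $\lambda\in(0,1/4]$ and $\tau\ge0$. With probability at least $1-\xi$, every $\tau$-minimizer of (2) satisfies*
$$L(\rho)\le C\Big(L^\star+\min\Big\{\varepsilon_{\rm erm}+\tau,\ \ \lambda\,\varepsilon_{\rm erm}+\frac{\varepsilon_{\rm opt}+\tau}\lambda\Big\}\Big).$$
*In particular, for $\lambda^\star=\frac14\sqrt{\varepsilon_{\rm opt}/\varepsilon_{\rm erm}}$ and $\tau\le\varepsilon_{\rm opt}$,*
$$L(\rho)\le C\big(L^\star+\sqrt{\varepsilon_{\rm opt}\,\varepsilon_{\rm erm}}\big).$$

The next result shows that the whole curve in $\lambda$ is sharp. Say that a learning rule *fails at level $\varepsilon$* if, for some binary class of VC dimension at most $d$ and some realizable $\nu$, with probability at least $c$ one of its optimal solutions has $\nu(W_\rho>1/2)\ge c\,\varepsilon$. The vote is then wrong by a strict majority on that set. All lower bounds assume that $n/d$ exceeds a universal constant.

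**Theorem 3.** *For every $\lambda\in(0,1/4]$, minimizing (2) fails at level*
$$\frac dn\min\Big\{\Lambda,\ \lambda\Lambda+\frac1\lambda\Big\}.$$
*For $d\ge3$, the class may be taken to be all homogeneous linear classifiers on a finite subset of $\mathbb R^d$.*

By (1), all minimizers have the same $W_\rho$ on the support of $\nu$, so this lower bound does not rely on an unfavorable choice among them.

The two terms are two different failures. With a weak reward, most members share an error on a region that the sample missed, because leaving it would cost a training mistake. With a strong reward, most members accept a common, visible error, because it gives them room to disagree elsewhere.

### 4.3 Which Diversity Measure Should Be Rewarded?

For two classes, a *concave diversity measure* is a functional
$$\mathbb D_\psi(\rho)=\mathbb E_\nu\big[\psi(W_\rho)\big],$$
where $\psi$ is continuous and concave on $[0,1]$ and $\psi(w)=\psi(1-w)$. By symmetry, it depends only on how the vote is split. The weight of the reward is absorbed in $\psi$, which may depend on $n$ and $d$ in any way. Examples are the variance, the Shannon entropy of the vote, the size of the minority, and the Jensen gap of any continuous symmetric convex function.

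**Theorem 4.** *Let $\mathbb D_\psi$ be any concave diversity measure.*

*i) Minimizing $\mathbb E_\rho[\hat L(\theta)]-\mathbb D_\psi(\rho)$ fails at level $d\sqrt\Lambda/n$.*

*ii) If $\psi$ is any nonnegative multiple of the Shannon entropy, it fails at level $d\Lambda/(n\sqrt{\ln\Lambda})$.*

*iii) Maximizing $\mathbb D_\psi(\rho)$ over ensembles of interpolating classifiers fails at level $d\Lambda/n$.*

Parts i) and ii), together with Theorem 2, show that the measure of Ortega et al. is optimal in this family and that the choice matters. The entropy pays too much for scattering tiny weights over many members.

Part iii) addresses the interpolation regime. Even exact knowledge of the test diversity gives no gain in rate while every member must fit the sample. A very small departure from interpolation is enough: at $\lambda^\star$, in the realizable case and for fixed $\xi$, the members make $O(d\sqrt\Lambda)$ training mistakes on average, by (6) below.

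### 4.4 How Many Members and Unlabeled Inputs Are Needed?

Objective (2) involves the input distribution and ensembles of any size. Both can be avoided. Let $\hat\Delta(\theta,\theta')$ be the disagreement rate of two classifiers on $n_U$ i.i.d. unlabeled inputs. Let $\rho_1$ be a point mass at an empirical risk minimizer $\theta_1$, and repeat
$$\theta_{k+1}\in\arg\min_\theta\Big\{\hat L(\theta)-\lambda^\star\,\mathbb E_{\theta'\sim\rho_k}\hat\Delta(\theta,\theta')\Big\},\qquad \rho_{k+1}=\frac k{k+2}\,\rho_k+\frac2{k+2}\,\delta_{\theta_{k+1}}.$$
Each new member fits the data while disagreeing with its predecessors. For two classes, this is one weighted empirical risk minimization, in which the unlabeled inputs carry the opposites of the earlier predictions.

**Theorem 5.** *Consider a realizable problem with two classes. If $n_U\ge n\Lambda$ and $K\ge\sqrt\Lambda$, then with probability at least $1-\xi$,*
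$$L(\rho_K)\le C\sqrt{\varepsilon_{\rm opt}\,\varepsilon_{\rm erm}}.$$

## 5 Discussion and Limitations

We have shown that an explicit reward for diversity improves the worst-case rate of learning, and we have found by how much. The answer supports both the variance as a measure of diversity and the common preference for randomization. A well-tuned reward beats a single interpolating model by an unbounded factor, and bagging beats it by the same factor again.

The analysis has several limitations. It does not improve the sample complexity of PAC learning, which resampling already attains. It assumes $n\ge d$, so it covers neural networks only when the sample size exceeds their VC dimension. The constants are large, and under noise we obtain only a constant multiple of $L^\star$. Finally, Theorem 4 concerns measures that average a function of the vote over inputs, traded against the average training error. We do not know whether a nonlinear $\phi$ can beat $\sqrt\Lambda$, or whether a fixed number of members can reach it.

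## Appendix A. Bounding the Error of an Ensemble Rewarded for Diversity

### A.1 Two Standard Facts

Both facts can be found in Boucheron et al. (2005, Sections 3 and 5.1).

**(F1) Relative deviations.** Suppose a family of sets has at most $(ek/d)^{2d}$ traces on any $k\ge d$ points. Let $\hat\nu$ be the empirical measure of $N\ge d$ i.i.d. points, and let $\eta=(d\ln(eN/d)+\ln(1/\xi))/N$. With probability at least $1-\xi$, every set $E$ of the family satisfies
$$|\hat\nu(E)-\nu(E)|\le C\big(\sqrt{\nu(E)\eta}+\eta\big).$$
In particular, $\nu(E)\le2\hat\nu(E)+C\eta$ and $\hat\nu(E)\le\frac32\nu(E)+C\eta$. By Sauer's lemma, this applies to the error sets and to their pairwise symmetric differences.

**(F2) Convex hulls.** If $\zeta_1,\dots,\zeta_k$ are i.i.d. from any distribution $Q$ and $\chi$ is $1$-Lipschitz, then
$$\mathbb E\sup_\rho\Big(\mathbb E_Q[\chi(W_\rho)]-\frac1k\sum_{t=1}^k\chi(W_\rho(\zeta_t))\Big)\le C_0\sqrt{d/k}$$
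for a universal $C_0$. This combines symmetrization, contraction, the invariance of Rademacher averages under convex hulls, and the chaining bound for VC classes.

### A.2 From Stability in Mean Square to Generalization

We identify points of $\mathcal Z$ that are misclassified by the same members, so that $\mathcal Z$ is finite. Let $\operatorname{dist}(S,S')$ be the least number of entries of $S$ that must be replaced to obtain a permutation of $S'$.

**Lemma 6.** *Let $k=\lceil(64C_0)^2d\rceil$, $q=\lceil\log_2(1/\xi)\rceil$ and $r=k+2q+2$. Let $\mathcal B\subseteq\mathcal Z^n$ be closed under permutations, with $\nu^n(\mathcal B)\ge\xi$. To each $S\in\mathcal B$ assign a function $W_S$ of the form $W_\rho$, not depending on the order of $S$. Suppose that, for some $a>0$ and $m\ge0$ and all $S,S'\in\mathcal B$:*

*a) $\nu(W_S\ge1/2)\ge a$;*

*b) $W_S>1/4$ on at most $m$ entries of $S$;*

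*c) $\|W_S-W_{S'}\|^2\le2^{-17}a$ whenever $\operatorname{dist}(S,S')\le r$.*

*Then $na\le512(m+r)$.*

*Proof.* **Step 1: a tilted leave-one-out distribution.** For $S\in\mathcal Z^n$, let $j(S)=\operatorname{dist}(S,\mathcal B)$, and let $S^*$ be a nearest element of $\mathcal B$, chosen without regard to the order of $S$. Put
$$w(S)=2^{-j(S)},\qquad u_S=(W_{S^*}-3/8)_+\,\mathbf 1(j(S)\le q).$$
By a), $\|u_S\|^2\ge a/64$ whenever $j(S)\le q$. Under $\nu^n$ we have $\mathbb E[w]\ge\xi$, and samples with $j(S)>q$ contribute at most $\xi/2$ to this mean. Hence
$$A:=\mathbb E\big[w(S)\|u_S\|^2\big]\ge a\,\mathbb E[w]/128.$$

For $Z\in\mathcal Z^{n+1}$ and a position $i$, let $Z^{-i}$ be $Z$ without its $i$-th entry. Define the probability distribution
$$\mu(Z,i)=\frac{\nu^{n+1}(Z)\,w(Z^{-i})\,u_{Z^{-i}}(Z_i)^2}{(n+1)A}.$$
Given $i$ and $Z^{-i}=S$, the entry $Z_i$ has law $Q_S=u_S^2\,\nu/\|u_S\|^2$.

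Let $p(Z)=\max_i\mu(i\mid Z)$. Any two of the samples $Z^{-i}$ are at distance at most one, so their weights $w$ differ by a factor of at most two. Since $u_S\le1$,
$$\mathbb E_\mu[p(Z)]=\sum_Z\max_i\mu(Z,i)\le\frac{2\,\mathbb E[w]}{(n+1)A}\le\frac{256}{na}. \tag{3}$$

**Step 2: a reversible chain.** Draw $Z^0$ from the marginal of $\mu$. For $t=1,\dots,k$, draw $i_t\sim\mu(\cdot\mid Z^{t-1})$ and set $S_t=(Z^{t-1})^{-i_t}$. Then draw $\zeta_t\sim Q_{S_t}$ and write it in position $i_t$, which gives $Z^t$. Almost surely, $j(S_t)\le q$ for every $t$.

The probability that the first step is $(Z,i,Z')$ equals $\mu(Z,i)\,Q_{Z^{-i}}(Z'_i)$, which is symmetric in $Z$ and $Z'$. So the chain is stationary, and the path $(Z^0,i_1,Z^1,\dots,i_k,Z^k)$ has the same law as its reversal.

Let $T$ be $Z^k$ without its first entry, and let $G=W_{T^*}$. This function is determined by $Z^k$. Since $\operatorname{dist}(T,S_k)\le1$, we have $j(T)\le q+1$. We now estimate the probability that $G(\zeta_t)>1/4$ in two ways.

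**Step 3: backward in time.** By b), the set $I=\{i:G(Z^k_i)>1/4\}$ has at most $m+q+2$ elements. The point $\zeta_t$ is still in position $i_t$ at time $k$ unless that position is selected again. Therefore $G(\zeta_t)>1/4$ implies
$$i_t\in I\cup\{i_{t+1},\dots,i_k\}.$$
This set has at most $m+r$ elements and is determined by $(Z^t,i_{t+1},\dots,Z^k)$. By reversibility, the conditional law of $i_t$ given these variables is $\mu(\cdot\mid Z^t)$. With (3), we get
$$\mathbb P\big(G(\zeta_t)>1/4\big)\le\frac{256(m+r)}{na}. \tag{4}$$

**Step 4: forward in time.** Condition on $S_1$ and write $Q=Q_{S_1}$. The samples $S_t^*$ and $T^*$ all lie within distance $r$ of $S_1^*$. By c),
$$\|u_{S_t}-u_{S_1}\|^2\le2^{-17}a\le2^{-11}\|u_{S_1}\|^2.$$
With $e_t=u_{S_t}/\|u_{S_t}\|$, the Cauchy–Schwarz inequality gives
$$\operatorname{TV}(Q_{S_t},Q)=\tfrac12\mathbb E_\nu|e_t^2-e_1^2|\le\|e_t-e_1\|\le\frac{2\|u_{S_t}-u_{S_1}\|}{\|u_{S_1}\|}\le\frac18.$$
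At each step, given the whole past, draw $(\zeta_t,\zeta_t')$ from a maximal coupling of $Q_{S_t}$ and $Q$. This leaves the law of the chain unchanged. The points $\zeta'_t$ are i.i.d. from $Q$ given $S_1$, and $\mathbb P(\zeta_t\ne\zeta'_t)\le1/8$.

On the support of $Q$ we have $W_{S_1^*}>3/8$, and the density of $Q$ is at most $64/a$. By c) and Markov's inequality,
$$Q(G<5/16)\le\frac{64}a\cdot16^2\cdot2^{-17}a=\frac18.$$
Let $\chi$ equal $0$ on $[0,1/4]$ and $1$ on $[5/16,1]$, and be linear in between. It is $16$-Lipschitz. The bound (F2) is uniform over ensembles, so it applies to the random function $G$:
$$\frac1k\sum_t\mathbb P\big(G(\zeta'_t)>1/4\big)\ge\mathbb E\,\mathbb E_Q[\chi(G)]-16C_0\sqrt{d/k}\ge\frac78-\frac14.$$
Replacing $\zeta'_t$ by $\zeta_t$ costs at most $1/8$. So the left side of (4) is at least $1/2$ on average over $t$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

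Let $\rho$ and $\rho'$ be $\tau$-minimizers for samples $S$ and $S'$ at distance at most $r$. Since $|J_S-J_{S'}|\le r/n$, we have $J_S(\rho')\le\inf J_S+\tau+2r/n$. By convexity and (1),
$$\inf J_S\le J_S\Big(\frac{\rho+\rho'}2\Big)\le\inf J_S+\tau+\frac rn-\frac\lambda8\|W_\rho-W_{\rho'}\|^2.$$
Hence
$$\|W_\rho-W_{\rho'}\|^2\le\frac{8(n\tau+r)}{\lambda n}. \tag{5}$$

For $j\ge0$, put $m_j=2^jn(\varepsilon_{\rm opt}+\tau)/\lambda$ and $\xi_j=2^{-j-1}\xi$. Let $r_j$ be the radius of Lemma 6 for $\xi_j$. For a universal $C_1$, we have $r_j\le C_12^jn\varepsilon_{\rm opt}\le C_1\lambda m_j$. Put $a_j=2^{20}(C_1+1)m_j/n$.

Let $\mathcal B_j$ be the set of samples that admit a $\tau$-minimizer with $\nu(W_\rho\ge1/2)\ge a_j$ and with $W_\rho>1/4$ on at most $m_j$ entries. Assign one such minimizer to each of these samples, regardless of order. Conditions a) and b) hold by definition, and c) follows from (5). If $\nu^n(\mathcal B_j)\ge\xi_j$, Lemma 6 would give $na_j\le512(C_1+1)m_j$, which is false. So, with probability at least $1-\xi$, the sample lies in no $\mathcal B_j$.

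On this event, take any $\tau$-minimizer. Let $m$ be the number of entries with $W_\rho>1/4$, and let $j$ be the least index with $m_j\ge m$. Then $L(\rho)<a_j\le C(2m+m_0)/n$. Finally,
$$\frac mn\le\frac{16}n\sum_iW_\rho(z_i)^2=16\big(\mathbb E_\rho[\hat L(\theta)]-\hat{\mathbb D}(\rho,S)\big).\qquad∎$$

## Appendix B. How Much Diversity Should Be Rewarded?

### B.1 Proof of Theorem 2

Let $\theta^\star$ attain $L^\star$. We intersect three events of probability at least $1-\xi/3$ each: that of Theorem 1, that of (F1) for the error sets, and Bernstein's bound $\hat L(\theta^\star)\le2L^\star+C\varepsilon_{\rm opt}$.

Compare a $\tau$-minimizer with the point mass at $\theta^\star$. By (1) and (F1),
$$\mathbb E_\rho[\hat L]\le\hat L(\theta^\star)+\tau+\lambda\,\mathbb E_\rho[L]\le\hat L(\theta^\star)+\tau+2\lambda\,\mathbb E_\rho[\hat L]+C\lambda\varepsilon_{\rm erm}.$$
Since $\lambda\le1/4$, rearranging and using (F1) once more gives
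$$\mathbb E_\rho[\hat L]\le C(L^\star+\varepsilon_{\rm opt}+\tau+\lambda\varepsilon_{\rm erm}),\qquad \mathbb E_\rho[L]\le C(L^\star+\tau+\varepsilon_{\rm erm}). \tag{6}$$
The second inequality and $L(\rho)\le2\mathbb E_\rho[L]$ give the first term of the minimum. The first inequality and Theorem 1, with $\phi(w)=w$ and $\Omega=0$, give the other. ∎

### B.2 Two Hard Instances

We describe the instances for a general concave measure $\mathbb D_\psi$, since Appendix C uses them too. Asymptotic statements refer to $n/d\to\infty$ and are uniform in $\psi$.

Fix a scale $\ell\in[\sqrt\Lambda/3,\ \Lambda/20]$. Let $w_\ell=e^{-3\ell}$, and let $s_\ell$ be the right derivative of $\psi$ at $w_\ell$. It is nonnegative and nondecreasing in $\ell$. By concavity and symmetry, the chords of $\psi$ have slope
$$\ge s_\ell\ \text{ on }[0,w_\ell],\qquad \le s_\ell\ \text{ on }[w_\ell,1],\qquad \ge-s_\ell\ \text{ on }[0,1-w_\ell]. \tag{7}$$

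The input space consists of $d$ identical *blocks* of mass $1/d$, and every label is $1$. A block contains points called *stems*, and each stem has its own points called *leaves*. The rest of the mass of the block lies on one point that every classifier labels correctly. We use two types of block.

- **Type I** has $M=\lceil e^\ell\rceil$ stems with $M$ leaves each. Each stem and each leaf has mass $\ell/n$.
- **Type II** has one stem of mass $b/n$, where $b=\ell\min\{s_\ell,1\}/8$. It has $\lceil4e^{4\ell}\rceil$ leaves of mass $\ell/n$.

The errors of a classifier within a block form its *pattern*. A pattern is $\emptyset$, a single stem, or a stem with one of its leaves. Patterns in different blocks are chosen freely. No two points of a block are shattered, so the VC dimension is at most $d$.

Let $N_x$ count the occurrences of $x$ in the sample, and call $x$ *unseen* if $N_x=0$. Multiplied by $n$, the objective is
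$$\sum_x\big(N_x\,W_\rho(x)-n\,\nu(x)\,\psi(W_\rho(x))\big).$$
It is a sum over blocks, and each term depends only on the distribution of the pattern in that block. So a product of optimal block distributions is optimal.

Say that a block *fails* if one of its optimal distributions has $W_\rho>1/2$ on a stem. If each block fails with probability at least $1/12$, then by Markov's inequality at least a fraction $1/24$ of the blocks fail with probability at least $1/24$. The rule then fails at level $d\ell/n$ for Type I, and $db/n$ for Type II.

The stems and leaves of a block have total mass $\beta\le e^{5\ell}/n\le(en/d)^{1/4}/n$. The laws $\mathrm{Bin}(n,\beta)$ and $\mathrm{Poi}(n\beta)$ are within $\beta$ in total variation (Barbour and Hall, 1984). Up to an error $o(1)$ in probability, we may therefore treat the counts of these points as independent Poisson variables.

**Lemma 7 (Weak rewards).** *In a block of Type I, there is an event of probability at least $1/11$ on which the following holds. If every optimal distribution gives total weight at most $1/4$ to the patterns whose stem is seen, then the block fails. This condition always holds if $2\ell s_\ell<1$.*

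*Proof.* Consider the event that exactly one stem is unseen and that at least two of its leaves are unseen. Its probability tends to $e^{-1}(1-2e^{-1})>1/11$.

Among the optimal distributions, take one that maximizes the value $t$ of $W_\rho$ at the unseen stem, and suppose $t\le1/2$. Then $\emptyset$ has weight at least $1/4$, and one of the unseen leaves of this stem has weight $v\le1/4$. Move weight $\epsilon=1/4$ from $\emptyset$ to the pattern of that leaf. The training error does not change. By symmetry of $\psi$, the reward changes by $\ell$ times
$$\big[\psi(v+\epsilon)-\psi(v)\big]-\big[\psi(1-t)-\psi(1-t-\epsilon)\big].$$
This is nonnegative by concavity, since $v\le1-t-\epsilon$. The new distribution is optimal and has a larger $t$, a contradiction.

Now suppose that $2\ell s_\ell<1$ and that a pattern with a seen stem has weight above $w_\ell$. Moving a small weight $\epsilon$ from it to $\emptyset$ saves at least $\epsilon$ in training mistakes. By (7), it loses at most $2\ell s_\ell\epsilon$ in reward, so it is a strict improvement. At an optimum, these patterns therefore have total weight at most $(M^2+M)w_\ell\le1/4$. ∎

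**Lemma 8 (Strong rewards).** *If $s_\ell>0$, a block of Type II fails with probability at least $1/2$.*

*Proof.* The number of unseen leaves is binomial with mean at least $4e^{3\ell}$, so it is at least $1/w_\ell$ with probability $1-o(1)$. By Markov's inequality, the stem occurs at most $4b$ times with probability at least $3/4$.

On both events, suppose that $W_\rho\le1/2$ at the stem. Then $\emptyset$ has weight at least $1/2$, and some unseen leaf has weight at most $w_\ell/2$. Move $\epsilon=w_\ell/2$ from $\emptyset$ to the pattern of that leaf. By (7), the objective changes by at most
$$\epsilon\,(4b+bs_\ell-\ell s_\ell)\le\epsilon\,\ell s_\ell\Big(\frac12+\frac18-1\Big)<0.$$
So the distribution was not optimal. ∎

### B.3 Proof of Theorem 3

Here $\psi(w)=\lambda w(1-w)$, so $\lambda/2\le s_\ell\le\lambda$.

If $\lambda\ge\Lambda^{-1/2}$, Lemma 8 with $\ell=\Lambda/20$ gives the level $d\lambda\Lambda/n$. Otherwise, Lemma 7 with $\ell=\min\{\Lambda/20,\ 1/(3\lambda)\}$ gives the level $(d/n)\min\{\Lambda,1/\lambda\}$. In each case this is at least half of the stated level.

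It remains to realize the instances with the linear classifiers $h_\theta(x)=\mathbf 1(\langle\theta,x\rangle>0)$. We use $\lfloor d/3\rfloor$ blocks of equal mass, placed in orthogonal copies of $\mathbb R^3$, so that patterns in different blocks are again free. Within a block, identify a vector $x\in\mathbb R^3$ with the half-plane $\{u\in\mathbb R^2:\langle(u,1),x\rangle\le0\}$.

On the unit circle, choose disjoint closed arcs for the stems. Inside each of them, choose disjoint closed arcs for its leaves. Represent each stem or leaf by the half-plane that cuts off its arc. Within the unit disc, these half-planes are nested or disjoint exactly as the arcs are.

Let $\Pi$ be the inscribed polygon whose vertices are the midpoints of the leaf arcs and three points outside all stem arcs. For each side of $\Pi$, add an input called a *pin*, represented by the outer half-plane of that side. Spread the remaining mass of the block evenly over the pins.

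Since $\Pi$ is bounded, a nonnegative combination of the pins equals $(0,0,1)$. So any $\theta\in\mathbb R^3$ that is correct on all pins is a positive multiple of $(u,1)$, with $u$ in the interior of $\Pi$. Its pattern is then one of those in Section B.2. Taking $u$ near a vertex realizes $\emptyset$ and every stem–leaf pair. Lemmas 7 and 8 do not require the single-stem patterns to be available.

Finally, we exclude patterns that contain a pin. A block has $O((n/d)^{1/4})$ pins, each with expected count $\Omega((n/d)^{3/4})$, so each pin outweighs all stems and leaves of the block together. By Chebyshev's inequality, with probability $1-o(1)$ every pin of the block gets at least $3/4$ of its expected count. A pattern that contains a pin then has empirical mass at least $3/8$ of its true mass. The slope of $\psi$ is at most $1/4$, so moving its weight to $\emptyset$ is a strict improvement. Optimal distributions thus avoid these patterns, and each block still fails with probability at least $1/12$. ∎

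## Appendix C. Which Diversity Measure Should Be Rewarded?

### C.1 Proof of Theorem 4

Let $\ell_1=\Lambda/20$.

**i)** If $s_{\ell_1}\ge\Lambda^{-1/2}$, apply Lemma 8 at scale $\ell_1$, where $b\ge\sqrt\Lambda/160$. Otherwise take $\ell=\sqrt\Lambda/2$. Then $2\ell s_\ell\le\sqrt\Lambda\,s_{\ell_1}<1$, and Lemma 7 applies.

**ii)** Let $\psi$ be $\lambda$ times the entropy, so that $\psi'(w)=\lambda\ln\frac{1-w}w$. If $\lambda\ge1/(\Lambda\sqrt{\ln\Lambda})$, then $s_{\ell_1}\ge2\lambda\ell_1$, and Lemma 8 applies at scale $\ell_1$ with $b\ge c\Lambda/\sqrt{\ln\Lambda}$.

Otherwise use Type I with $\ell=\Lambda/(20\sqrt{\ln\Lambda})$. Consider a pattern that makes $N\ge1$ training mistakes and has weight $v>0$ at an optimum. Each of its points has $W_\rho\ge v$, where the slope of $\psi$ is at most $\lambda\ln(1/v)$. Moving weight to $\emptyset$ cannot be an improvement, so $N\le2\ell\lambda\ln(1/v)$. This gives $v\le\gamma^N$ with $\gamma=\Lambda^{-10}$.

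A Poisson variable $N$ with mean $\ell$ has $\mathbb E[\gamma^N]=e^{-\ell}e^{\ell\gamma}$. So the sum of the bounds $\gamma^N$ over all patterns with a seen stem has expectation
$$Me^{-\ell}\big(e^{\ell\gamma}-1\big)\big(1+Me^{-\ell}e^{\ell\gamma}\big)=O(\ell\gamma)=o(1).$$
By Markov's inequality, the condition of Lemma 7 holds with probability $1-o(1)$. Each block therefore fails with probability at least $1/12$.

**iii)** Use Type I with $\ell=\ell_1$. The constrained problem also splits over blocks, and patterns with a seen point now have weight zero. The move in the first part of the proof of Lemma 7 uses only unseen points, so it remains feasible. The block thus fails with probability at least $1/11$. ∎

## Appendix D. How Many Members and Unlabeled Inputs Are Needed?

### D.1 Proof of Theorem 5

Write $\lambda=\lambda^\star$, let $\theta^\star$ be a perfect classifier, and let $\Delta$ be the expected disagreement. Since $n_U\ge n\Lambda$, the parameter $\eta$ of (F1) for the unlabeled sample is at most $2\varepsilon_{\rm opt}$. We work on the event, of probability at least $1-\xi/2$, on which (6) and (F1) hold for $S$ and
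$$|\hat\Delta-\Delta|\le C\big(\sqrt{\Delta\,\varepsilon_{\rm opt}}+\varepsilon_{\rm opt}\big)\quad\text{for all pairs of classifiers.} \tag{8}$$

**The members are accurate.** Compare $\theta_{k+1}$ with $\theta^\star$ and use the triangle inequality for $\hat\Delta$:
$$\hat L(\theta_{k+1})\le\lambda\hat\Delta(\theta_{k+1},\theta^\star)\le\tfrac38L(\theta_{k+1})+C\varepsilon_{\rm opt}.$$
Together with $L\le2\hat L+C\varepsilon_{\rm erm}$, this gives $L(\theta_{k+1})\le C\varepsilon_{\rm erm}$. The same bound holds for $\theta_1$. By (8), any two members satisfy $\lambda\hat\Delta\le B$, where $B=C\lambda\varepsilon_{\rm erm}$.

**The iteration converges.** This is the usual Frank–Wolfe argument (Jaggi, 2013). The function
$$\hat J(\rho)=\mathbb E_\rho[\hat L]-\frac\lambda2\,\mathbb E_{\rho\times\rho}[\hat\Delta]$$
is convex and quadratic. Let $e_k=\hat J(\rho_k)-\min\hat J$.

The member $\theta_{k+1}$ minimizes the derivative of $\hat J$ at $\rho_k$ in the direction $\delta_\theta-\rho_k$. By convexity, this minimum is at most $-e_k$. The quadratic coefficient in that direction is at most $\lambda\,\mathbb E_{\theta'\sim\rho_k}\hat\Delta(\theta_{k+1},\theta')\le B$. Therefore
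$$e_{k+1}\le\frac k{k+2}\,e_k+\frac{4B}{(k+2)^2}.$$
For $k=1$, the derivative equals $\hat L(\theta_2)-\lambda\hat\Delta(\theta_2,\theta_1)\ge-B$, so $e_1\le B$. Induction gives $e_k\le4B/(k+2)$. Since $\varepsilon_{\rm erm}\le\Lambda\varepsilon_{\rm opt}$ and $K\ge\sqrt\Lambda$, we obtain $e_K\le C\varepsilon_{\rm opt}$.

**The result nearly minimizes (2).** By (8) and Jensen's inequality, every ensemble with $\mathbb E_\rho[L]\le C\varepsilon_{\rm erm}$ satisfies
$$|\hat J(\rho)-J_S(\rho)|\le C\lambda\sqrt{\varepsilon_{\rm erm}\,\varepsilon_{\rm opt}}\le C\varepsilon_{\rm opt}.$$
This applies to $\rho_K$ and, by (6), to an exact minimizer of $J_S$. Hence $\rho_K$ is a $\tau$-minimizer of $J_S$ with $\tau=C\varepsilon_{\rm opt}$. Theorem 2, at confidence $\xi/2$, covers all such ensembles simultaneously, and this completes the proof. ∎
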